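# Extreme Bandits with Contexts: Learnable Classes and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An extreme bandit learner is judged on the largest reward that she collects. Baudry, Russac and Kaufmann (2022) obtained vanishing regret without a parametric model, by assuming that the tail of one arm dominates the others. We determine what this assumption yields when the dominating arm depends on an i.i.d. context, through a rule from a known class $\mathcal H$. Vanishing regret is attainable if and only if $\mathcal H$ has no infinite Littlestone tree. This is the criterion of adversarial online learning, although the data are i.i.d., and even thresholds on the real line fail it.

We then let a parameter $\theta\in[0,1]$ limit how strongly extremes can concentrate on rare contexts. We find the optimal relative regret, up to logarithmic factors, for every class, every $\theta$, and every exponential or polynomial tail. There are four regimes. For exponential tails the rates are $T^{-1}$, $T^{-\theta}$, $T^{-\theta/2}$ and $1$, with finite classes, thresholds, halfspaces and unrestricted rules as respective examples. All our algorithms are anytime.

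## 1 INTRODUCTION

A Multi-Armed Bandit learner usually maximizes a sum of rewards. In *Extreme Bandits*, or *max $K$-armed bandits* (Cicirello and Smith, 2005), only the largest reward counts. This suits the search for an anomaly or for one outstanding solution. In such tasks each decision often comes with side information, and the most promising arm depends on it. We ask which forms of dependence can be learned, and at what cost.

At time $t$ the learner sees a context $Z_t\in\mathcal Z$, selects an arm $I_t\in[K]$ and receives $X_{I_t,t}\ge0$. The vectors $(Z_t,X_{1,t},\dots,X_{K,t})$ are i.i.d. A *rule* is a map from $\mathcal Z$ to $[K]$. We suppose that an unknown rule $h^\star$ selects at each context an arm whose tail dominates the others. With $Y_t=X_{h^\star(Z_t),t}$, the extreme regret of a policy $\pi$ is

$$\mathcal R_T^\pi=m_T-\mathbb E\Big[\max_{t\le T}X_{I_t,t}\Big],\qquad m_T=\mathbb E\Big[\max_{t\le T}Y_t\Big].$$

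Following Bhatt et al. (2021), the regret vanishes in the *weak* sense if $\mathcal R_T^\pi=o(m_T)$, and in the *strong* sense if $\mathcal R_T^\pi\to0$.

Earlier guarantees concern the problem without contexts and are of three kinds.

1. Parametric results assume extreme value distributions (Cicirello and Smith, 2005; Streeter and Smith, 2006).
2. Semi-parametric results assume a tail shape: second-order Pareto (Carpentier and Valko, 2014; Achab et al., 2017), exponential or polynomial (Bhatt et al., 2021), or linear near a finite endpoint (Balef et al., 2025).
3. Baudry et al. (2022) assume only a dominating tail and a mild growth condition. They compare arms by a Quantile of Maxima (QoMax), and prove strongly vanishing regret for an explore-then-commit policy that knows $T$.

Some assumption is unavoidable (Nishihara et al., 2016). We know of no earlier result for a general class of rules.

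The cumulative objective suggests that contexts should be harmless. With bounded rewards and i.i.d. contexts, sublinear regret is possible against every measurable rule (Blanchard et al., 2023). The maximum behaves differently. The largest of $T$ rewards may occur at a context of probability $1/T$, which the learner is meeting for the first time. One fixed distribution can therefore present a whole adversarial sequence of decisive contexts, one for each scale of the horizon.

Section 2 gives the assumptions and the tools. Section 3 proves the characterization (Theorem 1). If $\mathcal H$ has no infinite Littlestone tree, an anytime policy has relative regret $\tilde O(1/T)$ under domination alone. Otherwise no policy guarantees even weakly vanishing regret. Section 4 finds the optimal rate of every class when the concentration of extremes on rare contexts is limited (Theorem 2). Section 5 applies these results to concrete classes.

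Several tools come from classification.

- Infinite Littlestone and VCL trees, the associated games, voting over batches and lower bounds along a random branch are due to Bousquet et al. (2021). Kalavasis et al. (2022) treat several labels.
- Trying every labelling of a sample follows Hopkins et al. (2022) and Hanneke and Moran (2026).
- Stars govern disagreement-based learning (Hanneke and Yang, 2015) and logarithmic cumulative regret (Foster et al., 2021). Star trees appear in Hanneke et al. (2024).

These works average the loss over contexts. Here the contexts that matter change with the horizon, and arms can be compared only above an unknown level.

## 2 COMPARING TAILS ACROSS CONTEXTS

Throughout, $K\ge2$ and the rewards are integrable. The space $\mathcal Z$ is Polish, and $\mathcal H=\{h_\omega\}$ is indexed by a Polish space, with $(\omega,z)\mapsto h_\omega(z)$ Borel. Policies are universally measurable and may be randomized. Constants in upper bounds may depend on the model, and $\tilde O$ hides powers of $\log T$. We write

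$$G_k(y|z)=\mathbb P(X_{k,1}\ge y\mid Z_1=z),\qquad G(y|z)=G_{h^\star(z)}(y|z),\qquad G(y)=\mathbb P(Y_1\ge y).$$

**Definition 1 (Dominating rule).** A measurable rule $h^\star$ *dominates* if $Y_1$ is unbounded and there are $C>1$ and $y_0>0$ such that

$$G(y|z)\ge C\,G_k(y|z)\qquad\text{for all }z,\ k\ne h^\star(z),\ y\ge y_0.$$

The model is *$\mathcal H$-dominated* if, in addition, almost surely for every $n$ some $h\in\mathcal H$ agrees with $h^\star$ on $Z_1,\dots,Z_n$.

With a single context this is the domination assumption of Baudry et al. (2022). The last condition holds in particular if $h^\star\in\mathcal H$. The learner knows neither $C$ nor $y_0$.

**Definition 2 (Regularity).** For $\theta\in[0,1]$, the model is *$\theta$-regular* if there is $B$ such that

$$G(y|z)\le B\,G(x|z)\left(\frac{G(y)}{G(x)}\right)^{\theta}\qquad\text{for all }z\text{ and }y\ge x\ge y_0.$$

Every model is $0$-regular. If the tails $G(\cdot|z)$ are proportional to one another above $y_0$, the model is $1$-regular. If their hazard rates there lie in an interval $[r_-,r_+]$, it is $(r_-/r_+)$-regular.

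The model has *tail type* $\lambda\in(1,\infty)$ if $G(y)\sim cy^{-\lambda}$, and tail type $\lambda=\infty$ if $G(y)\sim ce^{-c'y}$. We set $1/\infty=0$.

**Remark 1 (The benchmark).** For $y\ge y_0$, each reward collected by any policy is at least $y$ with probability at most $G(y)$, given the past. So even a policy that knows the model has expected maximum at most $m_T+y_0(1-G(y_0))^T$. Up to this term, $\mathcal R_T^\pi$ is the regret against the best adaptive oracle.

### 2.1 From Missed Exceedances to Regret

Call round $t$ a *mistake* if $I_t\ne h^\star(Z_t)$. Define

$$\xi(y)=TG(y),\qquad \Lambda_T(y)=\sum_{t\le T}\mathbb P\big(I_t\ne h^\star(Z_t),\ Y_t\ge y\big).$$

These are the expected numbers of available and of missed exceedances of $y$. We have

$$\tfrac12\min\{1,\xi(y)\}\le\mathbb P\Big(\max_{t\le T}Y_t\ge y\Big)\le\min\{1,\xi(y)\}.\tag{1}$$

In particular, $m_T\asymp T^{1/\lambda}$ for tail type $\lambda<\infty$, and $m_T\asymp\log T$ for $\lambda=\infty$. The next bound allows any dependence between the mistakes and the rewards.

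**Proposition 1 (Regret decomposition).** Let $T\ge3$, $D\ge1$, $\rho_1\ge1/T$, $\rho_2\ge0$ and $\theta\in[0,1]$. Suppose that $\xi(\bar x)\ge8\log T$ and that $\Lambda_T\le D(\rho_1\xi+\rho_2\xi^\theta)$ on $[\bar x,\infty)$. Then

$$\mathcal R_T^\pi\le16D\log T\left(\rho_1m_T+\int_0^\infty\min\{\rho_2,\ \rho_2\xi(y)^\theta,\ \xi(y)\}\,dy\right).$$

The proofs missing from this section are in Appendix A.

### 2.2 Duels Between Labellings

A *probe* is a round $j$ in which we draw $A_j$ uniformly from $\{0,1,\dots,K\}$ and pull arm $A_j$. If $A_j=0$, we pull any arm and ignore its reward.

Given $i$ probes, a *labelling* is a vector $f\in[K]^i$. The true labelling is $f^\star_j=h^\star(Z_j)$. The *score* and the *weighted error* of $f$ at level $x$ are

$$S_x(f)=\sum_{j\le i}\mathbf 1\{A_j=f_j,\ X_{f_j,j}\ge x\},\qquad d_x(f)=\sum_{j:\,f_j\ne f_j^\star}G(x|Z_j).$$

The score is observable. The score of a rule is that of the labelling it induces.

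**Lemma 1 (Comparison of scores).** Let $c_1=\frac12\log C$ and $c_2=(1-C^{-1/2})^2/(K+1)$. For $x\ge y_0$ and any labelling $f$,

$$\mathbb E\Big[e^{c_1(S_x(f)-S_x(f^\star))}\,\Big|\,Z_1,\dots,Z_i\Big]\le\prod_{j:\,f_j\ne f^\star_j}\big(1-c_2G(x|Z_j)\big)\le e^{-c_2d_x(f)}.$$

*Proof.* Positions where $f_j=f_j^\star$ contribute nothing. Any other position contributes $-1$ with probability $p=G(x|Z_j)/(K+1)$, contributes $+1$ with probability at most $p/C$, and contributes $0$ otherwise. Its exponential moment is at most

$$1-p(1-C^{-1/2})+\frac pC(C^{1/2}-1)=1-p(1-C^{-1/2})^2.$$

The positions are conditionally independent. ∎

### 2.3 Trees and Filters

A *node* of order $s$ is a list $v=(z_j,k_j,k_j')_{j\le s}$ of contexts and arms, with $k_j\ne k'_j$. For a *flip set* $F\subseteq[s]$, the *pattern* $v[F]$ labels $z_j$ by $k_j'$ if $j\in F$, and by $k_j$ otherwise.

**Definition 3 (Trees).** In an infinite tree, each vertex carries a node and has one child for each allowed flip set. The root has depth $1$. There are three kinds.

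- *Littlestone tree:* all nodes have order $1$, and both flip sets are allowed.
- *Star tree:* nodes at depth $d$ have order $d$, and the sets with $|F|\le1$ are allowed.
- *VCL tree:* nodes at depth $d$ have order $d$, and all flip sets are allowed.

The class $\mathcal H$ *has* such a tree if, for every finite path from the root, some $h\in\mathcal H$ agrees with all the patterns selected along the path.

A VCL tree contains a star tree, and a star tree contains a Littlestone tree.

A *filter* of order $s$, of a given kind, is a map $g$ that assigns an allowed flip set to each node of order $s$. A labelling $f$ of $z_1,\dots,z_i$ *passes* $g$ if there are no distinct positions $j_1,\dots,j_s$ and no node $v$ on $(z_{j_1},\dots,z_{j_s})$ with $(f_{j_1},\dots,f_{j_s})=v[g(v)]$. The filter is *sound* if the true labelling of any number of fresh contexts passes it almost surely.

**Lemma 2 (Filters from unlabelled contexts).** Suppose that $\mathcal H$ has no infinite tree of a given kind. From $Z_1,Z_2,\dots$ one can build filters $g_1,g_2,\dots$ of that kind with two properties.

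1. The first $1+K+\dots+K^n$ filters depend only on $Z_1,\dots,Z_n$ and have order at most $n+1$. Littlestone filters have order $1$.
2. In every $\mathcal H$-dominated model, almost surely some $g_j$ is sound.

**Lemma 3 (Labellings that pass a filter).** Fix $i$ contexts and a filter $g$ of order $s$.

(a) At most $(iK^2)^s$ labellings pass $g$.

(b) Let $g$ be a star filter. Fix a labelling $f^\star$ and nonnegative weights on the positions. Consider the labellings that pass $g$ and differ from $f^\star$ on a set of weight at most $r$. The union of these sets has weight at most $4sr$.

## 3 TAIL-VOTE

Our algorithms run in epochs. Epoch $\ell$ consists of the $N=2^\ell$ rounds from $2^\ell$ to $2^{\ell+1}-1$, and uses no earlier data. It opens with $\ell^2$ *batches* of $n=\lfloor\log_K\ell\rfloor$ rounds, in which arms are drawn uniformly. By Lemma 2, the contexts of each batch give a list of at most $2\ell$ filters. Arms are arbitrary in the finitely many epochs where $\ell<K$ or the prescribed exploration does not fit.

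A Littlestone filter defines a rule by a knockout tournament. At context $z$, two arms $k,k'$ meet at the node $(z,k,k')$, and the label that the filter forbids is eliminated. A sound filter gives a rule equal to $h^\star$ almost everywhere.

A small error probability is not enough for our purpose, because the errors may carry all the extremes. We need a rule that is exactly right above some level. Algorithm 1 finds one by charging each candidate both for its place in the list and for the level at which it is refuted.

> **Algorithm 1: Tail-Vote (epoch $\ell$)**
>
> 1. Collect the batches and turn their filters into lists of rules. Then make $\ell^3$ probes.
> 2. Call a rule *beaten at level* $x\in\{1,\dots,n\}$ if another rule of its list has a score $S_x$ larger by more than $\ell^2$.
> 3. Give the $j$-th rule of a list the index $j+x$, where $x$ is the largest level at which it is beaten, or $0$ if there is none. Each batch elects a rule of smallest index.
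> 4. For the rest of the epoch, pull the arm chosen by the most elected rules.

**Theorem 1 (Learnable classes).**

(a) If $\mathcal H$ has no infinite Littlestone tree, then in every $\mathcal H$-dominated model Tail-Vote satisfies

$$\mathcal R_T^\pi=O\!\left(\frac{(\log T)^5}{T}\,m_T\right).$$

Its regret vanishes in the weak sense. It vanishes in the strong sense if $\mathbb E[Y_1^p]<\infty$ for some $p>1$.

(b) If $\mathcal H$ has an infinite Littlestone tree, then for every policy and every $\lambda\in(1,\infty)$, some $\mathcal H$-dominated model of tail type $\lambda$ has $\limsup_T\mathcal R_T^\pi/m_T>0$. Also, some $\mathcal H$-dominated model with an exponential tail has $\limsup_T\mathcal R_T^\pi>0$. This holds even if the policy knows $T$ and that $C=2$.

*Proof of (a).* Let $h_1,h_2,\dots$ be the rules that Lemma 2 produces from an infinite sequence of contexts. Choose $j^\star$ such that, with probability at least $7/8$, one of the first $j^\star$ rules equals $h^\star$ almost everywhere. Set

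$$y^\star=j^\star+\lceil y_0\rceil,\qquad e(h)=\mathbb P\big(h(Z)\ne h^\star(Z),\ Y\ge y^\star\big),$$

where $(Z,Y)$ is a fresh copy of $(Z_1,Y_1)$. Choose $\eta>0$ such that, with probability at least $7/8$, none of $e(h_1),\dots,e(h_{y^\star})$ lies in $(0,\eta)$.

Take $\ell$ large enough that $n\ge y^\star$. Call a batch *good* if its list has both properties. Batches are good independently, each with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-\ell^2/8}$.

Condition on the batches. For each listed rule $h$, Lemma 1 and Markov's inequality give

$$\mathbb P\big(S_x(h)>S_x(h^\star)+\ell^2\big)\le e^{-c_1\ell^2}\qquad\text{if }x\ge y_0,$$

$$\mathbb P\big(S_{y^\star}(h)\ge S_{y^\star}(h^\star)-\ell^2\big)\le e^{c_1\ell^2}(1-c_2\eta)^{\ell^3}\qquad\text{if }e(h)\ge\eta.$$

There are at most $2\ell^3$ rules and $n$ levels. So for large $\ell$, with probability at least $1-1/N$, more than half of the batches are good and none of these events occurs.

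In that case, consider a good batch. Its copy of $h^\star$ is not beaten at any level $x\ge y_0$, so it has index less than $y^\star$. The elected rule $h$ is therefore among the first $y^\star$ rules and is not beaten at level $y^\star$. This forces $e(h)<\eta$, hence $e(h)=0$. As more than half of the batches are good, the vote $\hat h$ also has $e(\hat h)=0$.

For $y\ge y^\star$, the epoch thus contributes at most $(2\ell^3+1)G(y)$ to $\Lambda_T(y)$. The finitely many early epochs contribute $O(G(y))$. Proposition 1 applies with $\bar x=y^\star$, $D=O((\log T)^4)$, $\rho_1=1/T$ and $\rho_2=0$. The last claim follows from $m_T\le(T\,\mathbb E[Y_1^p])^{1/p}$ and Remark 1. ∎

Part (b) is proved in Appendix C.

## 4 QoMax-ELIM AND QoMax-FIT

Theorem 1(b) excludes most continuous classes. Any amount of regularity makes many of them learnable, but at different rates.

### 4.1 Algorithms

Both algorithms start an epoch with the batches of Section 3. They set the level $x$ to the median of the $\ell^2$ batch maxima, which is the QoMax of Baudry et al. (2022). With high probability this level eventually exceeds the unknown $y_0$, while exceedances remain frequent.

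A labelling of contexts seen after the batches is *admissible* if it passes at least one of the filters of the epoch. Algorithm 2 uses star filters and Algorithm 3 uses VCL filters. If no labelling is available, any arm is pulled.

> **Algorithm 2: QoMax-Elim (after the batches)**
>
> Let $V_0$ contain the empty labelling. At the $i$-th round:
>
> 1. Let $V_i^-$ be the set of admissible labellings of the first $i$ contexts that extend a member of $V_{i-1}$.
> 2. If they all give the same arm to the current context, pull it. Otherwise make a probe.
> 3. Keep in $V_i$ the members of $V_i^-$ whose score over the probes made so far is within $\ell^2$ of the best score in $V_i^-$.

> **Algorithm 3: QoMax-Fit, with parameter $\alpha\in(0,1)$ (after the batches)**
>
> 1. Make $M=\lceil N^{1-\alpha}\rceil$ probes.
> 2. At each later round, consider the admissible labellings of the $M$ probe contexts followed by the current context. Draw one uniformly among those of largest score, and pull its last label.

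### 4.2 Extreme Regret Analysis

Let $\mathcal M(\mathcal H,\theta,\lambda)$ be the set of $\mathcal H$-dominated, $\theta$-regular models of tail type $\lambda$. Define

$$\gamma=1\quad\text{if }\theta\ge1/\lambda,\qquad\qquad\gamma=\frac{1-1/\lambda}{1-\theta}\quad\text{if }\theta<1/\lambda.$$

In particular, $\gamma=1$ for exponential tails.

**Theorem 2 (Optimal rates).** Let $|\mathcal H|\ge2$, $\theta\in[0,1]$ and $\lambda\in(1,\infty]$. Define $\alpha$ by the following table.

| Infinite trees of $\mathcal H$ | $\alpha$ | Policy |
|---|---|---|
| no Littlestone tree | $1$ | Tail-Vote |
| a Littlestone tree, no star tree | $\gamma\theta$ | QoMax-Elim |
| a star tree, no VCL tree | $\gamma\theta/(1+\gamma)$ | QoMax-Fit (any policy if $\alpha=0$) |
| a VCL tree | $0$ | any policy |

(a) The listed policy has $\mathcal R_T^\pi/m_T=\tilde O(T^{-\alpha})$ in every model of $\mathcal M(\mathcal H,\theta,\lambda)$.

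(b) For every policy, even one that knows $T$, there are $c>0$ and a model in $\mathcal M(\mathcal H,\theta,\lambda)$ such that

$$\mathcal R_T^\pi/m_T\ge c\,T^{-\alpha}(\log T)^{-2}\qquad\text{for infinitely many }T.$$

(c) For $0<\theta<1$ and $\lambda<\infty$, some policy has weakly vanishing regret on all of $\mathcal M(\mathcal H,\theta,\lambda)$ if and only if $\mathcal H$ has no infinite VCL tree.

*Sketch of proof.* Lemmas 1 and 3 bound the number of mistakes when a mistake at $z$ has weight $G(x|z)$. Regularity carries this bound from the level $x$ to all higher levels. It gives $\Lambda_T=\tilde O(G+G^\theta)$ for QoMax-Elim and $\Lambda_T=\tilde O(T^{1-\alpha}G+T^\alpha G^\theta)$ for QoMax-Fit. Proposition 1 turns these into regret bounds. The lower bounds place heavy rewards on contexts along a random path of a tree. Complete proofs are in Appendices B and C.

## 5 CONSEQUENCES

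### 5.1 Examples

Take $K=2$. Each row of Theorem 2 contains a familiar class.

**Finite classes and monotone rules on $\mathbb N^d$.** These have no infinite Littlestone tree, although the latter have infinite VC dimension for $d\ge2$ (Bousquet et al., 2021).

**Thresholds on $\mathbb R$.** Bisection gives an infinite Littlestone tree. Among any three points, two share a label, and one of those two cannot be flipped without the other. So there is no infinite star tree. Almost every bisection path agrees with a single threshold, so the lower bounds hold here with $h^\star\in\mathcal H$.

**Halfspaces in $\mathbb R^d$, $d\ge2$.** The VC dimension is finite, so there is no infinite VCL tree. To build a star tree in the plane, take a line that labels the earlier points correctly and contains none of them. Place new points just above it, on a nearly flat, strictly convex arc. A slightly raised tangent flips exactly one new point and no earlier one. The construction can be repeated at each child.

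**All rules on $\mathbb N$.** This class has an infinite VCL tree.

For polynomial tails, $m_T\asymp T^{1/\lambda}$. Strongly vanishing regret is therefore attainable for thresholds if $\theta\lambda>1$, and unattainable if $\theta\lambda<1$. For halfspaces, the transition is at $\theta\lambda=2$.

### 5.2 Time and Memory Complexity

Tail-Vote stores $\tilde O(1)$ contexts and counters. It makes $\tilde O(1)$ calls per round to the strategy behind Lemma 2, which need not be computable for an arbitrary class. Algorithms 2 and 3 handle up to $T^{O(\log\log T)}$ labellings, and serve to establish the statistical rates. Only QoMax-Fit needs to know $\theta$ and $\lambda$. We report no experiments.

**Conclusion.** With contexts, tail domination suffices exactly for the classes without an infinite Littlestone tree. For other classes, the optimal rate is determined by their trees, the tail type, and the extent to which rare contexts can carry the extremes. The logarithmic factors, efficient algorithms for halfspaces, and adaptation to $\theta$ in the third regime remain open.

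## A PROOFS OF SECTION 2

### A.1 Proof of Proposition 1

Let $M_T^\pi=\max_{t\le T}X_{I_t,t}$ and $\Gamma(y)=\mathbb P(M_T^\pi<y\le\max_{t\le T}Y_t)$. Then $\mathcal R_T^\pi\le\int_0^\infty\Gamma(y)\,dy$.

If $M^\pi_T<y$, every round with $Y_t\ge y$ is a mistake. A union bound gives $\Gamma\le\min\{\xi,\Lambda_T\}$. The number of rounds with $Y_t\ge y$ is binomial with mean $\xi(y)$. On $\{M_T^\pi<y\}$, either this number is at most $\xi(y)/2$, or more than $\xi(y)/2$ exceedances are missed. The Chernoff and Markov inequalities give

$$\mathbb P(M_T^\pi<y)\le e^{-\xi(y)/8}+2\Lambda_T(y)/\xi(y).\tag{2}$$

If $\xi(y)<8\log T$, then $y>\bar x$ and we use $\Gamma\le\Lambda_T$. Otherwise we apply (2) at $\max\{y,\bar x\}$, which gives $\Gamma(y)\le1/T+2D(\rho_1+\rho_2)$. In both cases,

$$\Gamma\le8D\log T\,\big(\rho_1\min\{1,\xi\}+\rho_2\min\{1,\xi^\theta\}\big).$$

Since also $\Gamma\le\xi$, the second term in the parentheses may be replaced by $\min\{\rho_2,\rho_2\xi^\theta,\xi\}$. Integrating and using (1) completes the proof. ∎

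### A.2 Proof of Lemma 2

We use the Gale–Stewart theorem in the following measurable form (Bousquet et al., 2021, Theorem B.1). Two players alternate forever. The first chooses from Polish spaces and the second from countable sets. Suppose that the set of plays won by the second player is coanalytic, and that each such play has a finite prefix all of whose continuations she wins. Then either the first player has a winning strategy, or the second has a universally measurable one.

In stage $d$ of our game, the first player chooses a node $v_d$ of the order prescribed for depth $d$. The second chooses an allowed flip set $F_d$. The second player wins if, for some $d$, no $h\in\mathcal H$ agrees with all of $v_1[F_1],\dots,v_d[F_d]$.

The complement of this winning set is a countable intersection of projections of Borel sets, so it is analytic. A winning strategy for the first player is an infinite tree for $\mathcal H$. Hence the second player has a universally measurable winning strategy $\sigma$.

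Process a labelled sequence of contexts as follows. Keep a game position $(v_1,\dots,v_{d-1})$, initially empty, and the filter $g(v)=\sigma(v_1,\dots,v_{d-1},v)$, of order $s$. After each new labelled context, check whether some node $v$ on the last $s$ contexts has $v[g(v)]$ equal to their labels. If so, append the first such node to the position. After $n$ contexts, the order is at most $n+1$.

Run this procedure on every labelling of every prefix of $Z_1,Z_2,\dots$. List the resulting filters by length of prefix, and then lexicographically. This gives the first property.

Now consider the run on the true labels. Almost surely, any finite set of appended patterns agrees with some $h\in\mathcal H$. As $\sigma$ is winning, only finitely many nodes are appended.

Suppose that the filter after step $n$ is not sound. The later disjoint blocks of $s$ contexts then show a forbidden pattern independently, each with the same positive probability. So almost surely another node is appended. This holds for every $n$, and therefore the final filter is almost surely sound. ∎

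### A.3 Proof of Lemma 3

(a) We use Natarajan's lemma (Natarajan, 1989). It says that if $\mathcal F\subseteq[K]^i$ has more than $(iK^2)^{s-1}$ members, there are $s$ distinct positions, and two distinct labels at each, on which $\mathcal F$ shows all $2^s$ combinations. The filter excludes one combination for every such choice.

(b) Let $U$ be the union, and suppose that its weight $W$ is positive. For $j\in U$, choose one of the labellings considered, $f^j$, that differs from $f^\star$ at $j$. Let $E_j$ be the set on which $f^j$ differs from $f^\star$.

Draw $2s$ positions independently from $U$, proportionally to their weights. Call a draw $j$ *isolated* if no other draw lies in $E_j$. Each draw is isolated with probability at least $1-2sr/W$.

Suppose that $j_0,\dots,j_s$ are isolated. They are distinct. Form the node on $j_1,\dots,j_s$ whose arms at position $j$ are $f^\star_j$ and $f^j_j$. The labelling $f^{j_0}$ shows the pattern with no flip, and $f^{j_1},\dots,f^{j_s}$ show all the patterns with one flip. One of them fails the filter, a contradiction.

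So at most $s$ draws are isolated. Taking expectations gives $2s(1-2sr/W)\le s$, that is, $W\le4sr$. ∎

## B PROOF OF THEOREM 2(a)

The first row is Theorem 1(a). If $\alpha=0$, the claim follows from $\mathcal R_T^\pi\le m_T$. It remains to analyze Algorithms 2 and 3.

### B.1 The Batches

Let $\bar x_\ell=\sup\{y:G(y)\ge1/(4n)\}$. Then $G(\bar x_\ell)\ge1/(4n)\ge\mathbb P(Y_1>\bar x_\ell)$. For large $\ell$ we have $\bar x_\ell\ge y_0$, and each batch satisfies the following.

- Its maximum exceeds $\bar x_\ell$ with probability at most $1/4$, by domination and a union bound.
- Its maximum is below $y_0$ with probability at most $(1-G(y_0)/K)^n\le1/4$.
- It gives a sound filter with probability at least $1/2$, by Lemma 2.

Hence, except with probability $3e^{-\ell^2/8}\le1/N$, some filter is sound and $y_0\le x\le\bar x_\ell$. The batch rounds and this failure event together contribute at most $(\ell^3+1)G(y)$ to $\Lambda_T(y)$.

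From now on we condition on successful batches and number the rounds from the end of the batches. We write $S=S_x$, $d=d_x$ and $w(z)=G(x|z)$. The true labelling is almost surely admissible. Admissibility is invariant under permutations of the positions.

By Lemma 3(a), any $i\le N$ contexts have at most

$$Q=2\ell^3(NK^2)^{n+1}=e^{O(\ell\log\ell)}$$

admissible labellings. Finally, regularity gives

$$G(y|z)\le4Bn\,w(z)\,G(y)^\theta\qquad\text{for }y\ge\bar x_\ell.\tag{3}$$

### B.2 QoMax-Elim

For the analysis, draw $A_j$ at every round and compute $S$ over all rounds. Two members of $V_i^-$ agree on every round that was not a probe. Their difference of scores is therefore the one that the algorithm uses.

Let $\mathcal E_i$ be the event that, for all $j\le i$ and all admissible labellings $f$ of the first $j$ contexts,

$$c_1\big(S(f)-S(f^\star)\big)+c_2d(f)\le c_1\ell^2.$$

By Lemma 1, $\mathbb P(\mathcal E_i^c)\le NQe^{-c_1\ell^2}\le1/N$ for large $\ell$.

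On $\mathcal E_i$, the labelling $f^\star$ is not eliminated up to round $i$. So each $f\in V_i$ has $S(f)\ge S(f^\star)-\ell^2$, and hence $d(f)\le2c_1\ell^2/c_2$.

Put $r=2c_1\ell^2/c_2+1$. Let $U_i\subseteq[i]$ be the set of positions at which some admissible labelling of the first $i$ contexts with $d(f)\le r$ differs from $f^\star$. On $\mathcal E_{i-1}$ we have $f^\star\in V_i^-$. A mistake at round $i$ then requires a member of $V_i^-$ that errs at $i$, so that $i\in U_i$.

Apply Lemma 3(b) to each filter and use the exchangeability of the contexts:

$$\mathbb E\big[w(Z_i)\mathbf 1\{i\in U_i\}\big]=\frac1i\,\mathbb E\sum_{j\in U_i}w(Z_j)\le\frac{8\ell^3(n+1)r}{i}.$$

The event $\mathcal E_{i-1}$ is independent of round $i$, and $U_i$ depends only on the contexts. By (3), for $y\ge\bar x_\ell$,

$$\mathbb P(\text{mistake at }i,\ Y_i\ge y)\le\frac{G(y)}N+\frac{\ell^{O(1)}}{i}\,G(y)^\theta.$$

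Sum over rounds and epochs, noting that $\bar x_\ell$ is nondecreasing and that the early epochs contribute $O(G)$. We get $\Lambda_T=\tilde O(G+G^\theta)$ on $[\bar x,\infty)$, where $\bar x=\bar x_{\lfloor\log_2T\rfloor}$. For large $T$, Proposition 1 applies with

$$D=\tilde O(1),\qquad\rho_1=T^{-1},\qquad\rho_2=T^{-\theta}.\tag{4}$$

### B.3 QoMax-Fit

Consider $M+1$ probes, and let $\hat f$ be uniform among the admissible labellings of largest score. Since $S(\hat f)\ge S(f^\star)$, Lemma 1 gives

$$\mathbb E\,e^{c_2d(\hat f)}\le\mathbb E\sum_{f\text{ admissible}}e^{c_1(S(f)-S(f^\star))+c_2d(f)}\le Q.$$

By Jensen's inequality and exchangeability,

$$\mathbb E\big[w(Z_{M+1})\mathbf 1\{\hat f_{M+1}\ne f^\star_{M+1}\}\big]=\frac{\mathbb E\,d(\hat f)}{M+1}\le\frac{\log Q}{c_2M}.$$

Given $A_{M+1}=0$, the pair $(Z_{M+1},\hat f_{M+1})$ has the law of $(Z_t,I_t)$ at any round after the probes. This event has probability $1/(K+1)$. Hence

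$$\mathbb E\big[w(Z_t)\mathbf 1\{I_t\ne h^\star(Z_t)\}\big]\le\frac{(K+1)\log Q}{c_2M}.$$

Apply (3) to these rounds, charge $G(y)$ to each probe, and sum over epochs. This gives $\Lambda_T=\tilde O(T^{1-\alpha}G+T^\alpha G^\theta)$ on $[\bar x,\infty)$. Proposition 1 applies with

$$D=\tilde O(1),\qquad\rho_1=T^{-\alpha},\qquad\rho_2=T^{\alpha-\theta}.\tag{5}$$

### B.4 Integrating over Levels

We claim that for $\rho_2\in[1/T,1]$, the integral in Proposition 1 is $\tilde O(\rho_2^\gamma m_T)$.

For an exponential tail, bound the integrand by $\rho_2$ up to a large multiple of $\log T$, and by $\xi$ beyond. The integral is $O(\rho_2\log T)$.

For a polynomial tail, choose $c$ with $G(y)\le cy^{-\lambda}$ for all $y>0$. Up to $(cT)^{1/\lambda}$, bound the integrand by $\rho_2\le\rho_2^\gamma$. Beyond that point $\xi\le1$. Since $1-\gamma(1-\theta)\ge1/\lambda$,

$$\min\{\rho_2\xi^\theta,\xi\}\le\rho_2^\gamma\,\xi^{1-\gamma(1-\theta)}\le\rho_2^\gamma\,(cT)^{1/\lambda}/y.$$

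Use this up to $T^{2/(\lambda-1)}$. The integral of $\xi$ beyond that point is $O(1/T)$. This proves the claim.

Thus $\mathcal R_T^\pi/m_T=\tilde O(\rho_1+\rho_2^\gamma)$. With (4), this is $\tilde O(T^{-\gamma\theta})$. With (5), it is $\tilde O(T^{-\alpha})$, because $\gamma(\theta-\alpha)=\alpha$. ∎

## C PROOFS OF THE LOWER BOUNDS

We prove Theorem 1(b) and Theorem 2(b,c). Below, $c$ denotes positive constants that depend only on $\theta$ and $\lambda$. Each horizon is treated separately, so the policy may know it.

### C.1 The Cost of a Mistake

We build models in which, for all $y>0$ and $k\ne h^\star(z)$,

$$G(y)=\tfrac12e^{-y},\qquad G_k(y|z)\le\tfrac12G(y|z).\tag{6}$$

Any remaining mass is placed at $0$. The rewards are then transformed by $\varphi(y)=e^{y/\lambda}$ if $\lambda<\infty$, and by $\varphi(y)=y$ otherwise. This gives tail type $\lambda$, and preserves both domination with $C=2$ and $\theta$-regularity. Levels below refer to the scale before the transformation.

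All the rewards of a round are generated from one uniform variable through their quantile functions. Thus $X_{k,t}\le Y_t$ for every $k$.

For a horizon $T$, let $y_T=\log T+3$, and let $\tau$ be the first round with $Y_t\ge y_T$. Then $\mathbb P(\tau\le T)\le1/40$.

**Lemma 4.** For every $u\ge y_T$,

$$\mathcal R_T^\pi\ge c\,e^{u/\lambda}\sum_{t\le T}\mathbb E\big[\mathbf 1\{\tau\ge t,\ I_t\ne h^\star(Z_t)\}\,G(u+1|Z_t)\big].$$

*Proof.* As $X_{k,t}\le Y_t$, we have $\mathcal R_T^\pi=\int\mathbb P(M_T^\pi<y\le\max_tY_t)\,d\varphi(y)$. Fix $y\in[u,u+1]$. The event in the integral contains the disjoint events

$$\{\tau\ge t,\ \ X_{I_t,t}<y\le Y_t,\ \ Y_{t'}<y_T\text{ for }t<t'\le T\},\qquad t\le T.$$

Given the past, $Z_t$ and a mistaken $I_t$, the middle condition has probability at least $G(u+1|Z_t)/2$, by (6). The last condition is independent of the others and has probability at least $1/2$. Finally, $\varphi(u+1)-\varphi(u)\ge ce^{u/\lambda}$. ∎

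This already settles the first row of Theorem 2. Take a single context at which two rules of $\mathcal H$ differ, and the two corresponding models satisfying (6). In one of them, for infinitely many $T$, the first round is a mistake with probability at least $1/2$. Lemma 4 with $u=y_T$ gives $\mathcal R_T^\pi\ge cT^{1/\lambda-1}$.

### C.2 Models Along a Random Path

Fix an infinite tree of $\mathcal H$. For a star tree we assume $\theta>0$ and put $\alpha=\gamma\theta/(1+\gamma)$. The case $\theta=0$ follows from the Littlestone tree that it contains.

Draw a path by choosing flip sets independently and uniformly. In a star tree, choose among the singletons only. The contexts along a path are distinct, since the label of each can be changed while those of its ancestors and of the rest of its node stay fixed. The patterns on the path define $h^\star$, and any finitely many of them agree with a member of $\mathcal H$.

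**Parameters.** Let $T_0$ be a large integer and $T_i=2^{T_{i-1}}$. Put $\varepsilon_i=1/(200\log_2T_i)$. There is one exception: for Littlestone and VCL trees with $\theta<1$, let $\varepsilon_i=\varepsilon\le1/4$ be a small constant, chosen below.

For $b\in[0,\theta]$, let $u_i(b)=y_{T_i}$ if $\gamma=1$, and $u_i(b)=\frac{1-b}{1-\theta}\,y_{T_i}$ if $\gamma<1$. In the second case $1/\lambda-\theta=(1-\gamma)(1-\theta)$. In both cases $u_i(b)\ge y_{T_i}$, and

$$e^{(1-\theta)(u_i(b)+1)}\le e^4\,T_i^{1-b},\qquad e^{(1/\lambda-\theta)u_i(b)}\ge c\,T_i^{1/\lambda-b-\gamma(\theta-b)}.\tag{7}$$

For $i\ge1$, *group $i$* consists of the $s_i$ contexts of the node at depth $d_i$ on the path. Each has probability $p_i/s_i$.

| Tree | $s_i$ | $d_i$ | $p_i$ | $u_i$ |
|---|---|---|---|---|
| Littlestone | $1$ | $i+1$ | $\varepsilon_ie^{-4}/T_i$ | $u_i(0)$ |
| star | $\lceil e^4T_i^{1-\alpha}\rceil$ | $s_i$ | $\varepsilon_i$ | $u_i(\alpha)$ |
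| VCL | $T_i$ | $s_i$ | $\varepsilon_ie^{-(1-\theta)(u_i+1)}$ | $y_{T_i}$ |

If $T_0$ is large enough,

$$\sum_{i'>i}p_{i'}\le\frac1{100\,T_i}\qquad\text{for all }i\ge0.\tag{8}$$

The context at the root receives the remaining probability $p_0\ge1/2$. We generate each $Z_t$ from an *address*, consisting of a group and a position in it, drawn independently of the path.

**Rewards in the groups.** For $\vartheta\in[0,1]$, define the survival function

$$q_{\vartheta,i}(y)=\exp\big(-\vartheta\min\{y,u_i+1\}-2(y-u_i-1)_+\big).$$

- In a Littlestone or VCL tree, the dominating arm has tail $q_{\theta,i}$ throughout group $i$. The other arms have tail $q_{\theta,i}/2$.
- In a star tree, let $J$ be the flipped position of group $i$. At every position $j$, the arm $k_j$ has tail $q_{1,i}/2$. At position $J$, the arm $k_J'$ has tail $q_{\theta,i}$. All other arms have tail $q_{1,i}/4$.

The inequality in (6) holds in every group.

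**Rewards at the root.** By (7), the contexts of group $i$ with $G(\cdot|z)=q_{\theta,i}$ have total probability at most $\varepsilon_ie^{-(1-\theta)(u_i+1)}$. The density associated with $q_{\vartheta,i}$ is at most $2q_{\vartheta,i}$. These contexts therefore contribute at most

$$2\varepsilon_i\,e^{-y}\,e^{-(1-\theta)|y-u_i-1|}$$

to the density of $Y_1$ at $y>0$. The other contexts of a star group contribute at most $\varepsilon_ie^{-y}$.

The total contribution of all groups is at most $e^{-y}/4$. This is immediate when $\varepsilon_i=1/(200\log_2T_i)$. When $\varepsilon_i=\varepsilon$, it holds for small $\varepsilon$, because $\theta<1$ and $u_{i+1}\ge u_i+1$.

At the root, give the dominating arm the density $f_0$ on $(0,\infty)$ that brings the total to exactly $e^{-y}/2$. Give the other arms half of its tail. Then

$$e^{-y}/4\le p_0f_0(y)\le e^{-y}/2,$$

so $f_0$ has mass at most $1$. The density $f_0$ does not depend on the path, because the law of $Y_1$ given its group does not.

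Now (6) holds. The tails in the groups have hazard rate at least $\theta$, and the tail at the root is proportional to $e^{-y}$ up to a factor of $2$. So the model is $\theta$-regular with $B=2$. Every path gives a model in $\mathcal M(\mathcal H,\theta,\lambda)$.

To select one path we use the reverse Fatou lemma. If $\Phi_i\in[0,1]$ are functions of the path with $\mathbb E\,\Phi_i\ge\delta$ for all large $i$, then $\limsup_i\Phi_i\ge\delta$ on a set of paths of positive probability.

### C.3 Littlestone and VCL Trees

Take $T=T_i$ and $t\le T_i$. Consider the event that $Z_t$ is in group $i$, that $\tau\ge t$, and that no earlier round has the same address as round $t$ or an address in a later group. Since $T_ip_i/s_i\le\varepsilon_i$, by (8) this event has probability at least

$$p_i\left(1-\tfrac1{40}-\varepsilon_i-\tfrac1{100}\right)\ge p_i/2.$$

Neither this event nor the observations made on it before choosing $I_t$ depend on whether the position of $Z_t$ is flipped. That flip is a fair coin. So, given the event, round $t$ is a mistake with probability at least $1/2$. Therefore

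$$\Phi_i=\frac1{p_iT_i}\sum_{t\le T_i}\mathbb P\big(\tau\ge t,\ Z_t\text{ in group }i,\ I_t\ne h^\star(Z_t)\ \big|\ \text{path}\big)$$

lies in $[0,1]$ and has mean at least $1/4$.

Fix a path with $\Phi_i\ge1/8$ for infinitely many $i$. For these $i$, Lemma 4 with $u=u_i$ gives

$$\mathcal R^\pi_{T_i}\ge c\,p_iT_i\,e^{(1/\lambda-\theta)u_i}.$$

For a Littlestone tree, this is at least $c\,\varepsilon_iT_i^{1/\lambda-\gamma\theta}$, by (7). For a VCL tree, it is at least $c\,\varepsilon_iT_i^{1/\lambda}$. This proves the second and fourth rows of Theorem 2(b).

When $\theta<1$, the factor $\varepsilon_i$ is constant. The Littlestone bound with $\theta=0$ then proves Theorem 1(b). The VCL bound proves the necessity in Theorem 2(c), and sufficiency follows from Theorem 2(a).

### C.4 Star Trees

Take $T=T_i$. Call a pull at position $j$ of group $i$ a *deviation* if the arm pulled is not $k_j$.

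Consider an auxiliary run with the same addresses, uniform variables and internal randomness, in which no position of group $i$ is flipped. Stop it at time $T_i$, or just before an address in a later group appears. This run is independent of $J$. Until it stops, it coincides with the real run up to the first deviation at position $J$.

Let $\mathcal A$ consist of the first $\lfloor s_i/2\rfloor$ distinct positions at which the auxiliary run deviates, or of all such positions if there are fewer. Consider the following four events.

- $J\notin\mathcal A$. This has probability at least $1/2$.
- No later group appears by time $T_i$. This has probability at least $99/100$.
- $\tau>T_i$. This has probability at least $39/40$.
- Position $J$ is visited at least $\varepsilon_iT_i/(2s_i)$ times. This has probability tending to $1$, since the number of visits is binomial with mean $\varepsilon_iT_i/s_i\to\infty$.

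For large $i$, all four occur with probability at least $1/3$. When they do, there are two cases.

1. If $|\mathcal A|=\lfloor s_i/2\rfloor$, the real run also deviates at every position of $\mathcal A$. It makes at least $\lfloor s_i/2\rfloor$ mistakes at unflipped positions of group $i$.
2. Otherwise, neither run ever deviates at $J$. The real run makes at least $\varepsilon_iT_i/(2s_i)$ mistakes there.

By the reverse Fatou lemma, there is a path with the following property. For infinitely many $i$, one of these two counts of mistakes is reached, together with $\tau>T_i$, with conditional probability at least $1/8$.

In the first case, Lemma 4 with $u=y_{T_i}$ gives

$$\mathcal R^\pi_{T_i}\ge c\,T_i^{1/\lambda}\,s_i/T_i\ge c\,T_i^{1/\lambda-\alpha}.$$

In the second case, Lemma 4 with $u=u_i$ and (7) give

$$\mathcal R^\pi_{T_i}\ge c\,\varepsilon_iT_i^{\alpha}\;T_i^{1/\lambda-\alpha-\gamma(\theta-\alpha)}=c\,\varepsilon_i\,T_i^{1/\lambda-\alpha}.$$

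Since $\varepsilon_i\ge c/\log T_i$ and $m_T=O(T^{1/\lambda}\log T)$, this proves the third row of Theorem 2(b). ∎
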